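# The Critical Schatten Exponent for the Block Multiple Measurement Vectors Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The block multiple measurement vectors (BMMV) algorithm selects blocks by the Frobenius norm of a correlation matrix. We ask for which Schatten $p$-norms this selection rule inherits every uniform recovery guarantee of its single-vector version, block orthogonal matching pursuit (BOMP). Measurements are noiseless, and one iteration is allowed per nonzero block. For real data, we prove that if $p\ge 3$ and BOMP reconstructs all block $K$-sparse vectors, then BMMV with the Schatten $p$-norm reconstructs all block $K$-joint sparse matrices from the same sensing matrix. This implication fails for every $1\le p<3$ whenever $K\ge3$ and both the block length and the number of measurement vectors are at least two. For complex data and $K\ge4$, the critical exponent is $5/2$. We also determine the exponent for all smaller $K$. The main tool is a convexity property of the mean width of ellipsoids.

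**INDEX TERMS** Sparse recovery, exact recovery condition, Schatten norm, block multiple measurement vectors (BMMV) algorithm.

## I. INTRODUCTION

Source localization [1] and multiband sampling [2] lead to the problem of finding a sparse matrix $X\in\mathbb F^{N\times P}$ from

$$Y=\Phi X, \tag{1}$$

where $\Phi\in\mathbb F^{M\times N}$ is known and $\mathbb F$ is $\mathbb R$ or $\mathbb C$.

Let $N=Ld$. Divide $X$ into row blocks $X[1],\dots,X[L]\in\mathbb F^{d\times P}$, and divide $\Phi$ into the corresponding column blocks $\Phi[1],\dots,\Phi[L]\in\mathbb F^{M\times d}$. We call $X$ block $K$-joint sparse if $\operatorname{supp}(X)=\{i:X[i]\ne0\}$ has at most $K$ elements. For $P=1$ we speak of a block $K$-sparse vector. Throughout, $1\le K<L$.

The BMMV algorithm [3], [4] scores block $i$ by the Frobenius norm of $\Phi[i]^HR$, where $R$ is the current residual. If $d=1$ or $P=1$, this correlation is a vector and all its Schatten norms agree. When blocks and multiple measurement vectors occur together, the Schatten norms give different algorithms. Algorithm 1 describes this family for $1\le p\le\infty$. The choice $p=2$ is BMMV, and for $P=1$ every choice is block orthogonal matching pursuit (BOMP) [5].

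**Algorithm 1** BMMV$_p$

Input: $Y$, $\Phi$, $K$.
Initialize: $k=0$, $R^0=Y$, $\Lambda_0=\emptyset$, $\hat X=0$.
While $k<K$ and $R^k\neq0$ do

1. $k=k+1$,
2. choose $\lambda^k\in\arg\max_{1\le i\le L}\|\Phi[i]^HR^{k-1}\|_{S_p}$,
3. $\Lambda_k=\Lambda_{k-1}\cup\{\lambda^k\}$,
4. choose $\hat X\in\arg\min_{\operatorname{supp}(U)\subseteq\Lambda_k}\|Y-\Phi U\|_F$,
5. $R^k=Y-\Phi\hat X$.

Output: $\hat X$.

We say that the algorithm *reconstructs* $X$ if it returns $X$ after exactly $|\operatorname{supp}(X)|$ iterations, however ties are broken.

For $d=1$, additional measurement vectors never destroy uniform recovery, because Tropp's exact recovery condition [6] also governs the simultaneous algorithms [7], [8]. For $d>1$, guarantees have been extended from vectors to matrices one at a time. For example, let $\delta_{K+1}$ be the block restricted isometry constant [9], that is, the least $\delta$ such that $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all block $(K+1)$-sparse $x$. The sharp condition

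$$\delta_{K+1}<\frac1{\sqrt{K+1}} \tag{2}$$

was proved for BOMP in [10], and then for BMMV by Shi, Wang and Luo [4]. Coherence conditions appear in [5] for vectors and in [11] for matrices.

The agreement between [4] and [10] suggests a question. *For which $p$ does BMMV$_p$ reconstruct all block $K$-joint sparse matrices whenever BOMP, with the same $\Phi$, reconstructs all block $K$-sparse vectors?* For such $p$, no uniform guarantee needs a second proof.

We answer this question completely. Let $\beta=1$ for $\mathbb F=\mathbb R$ and $\beta=2$ for $\mathbb F=\mathbb C$, and define

$$p_K=\begin{cases}1,&K=1,\\ 2,&2\le K\le\beta+1,\\ 2+1/\beta,&K\ge\beta+2.\end{cases} \tag{3}$$

Theorem 1 proves the implication for all $p\ge p_K$. Theorem 2 shows that it fails for every $1\le p<p_K$ and all $d,P\ge2$. Apart from the smallest sparsity levels, the critical exponent is thus $3$ for real data and $5/2$ for complex data. The counterexamples can be taken arbitrarily close to the boundary of (2).

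The case $p=\infty$ is easy, since a spectral norm is attained on a single vector. The difficulty is to reach $p=2+1/\beta$ without losing a constant. We do so by replacing a matrix with a Gaussian vector. This device is classical in the theory of Grothendieck's inequality [12], and averaging also underlies the passage from vectors to matrices for the null space property [13]. The standard Gaussian argument for the real Frobenius norm loses a factor $\sqrt{\pi/2}$. We show that nothing is lost for $p\ge2+1/\beta$ if the covariance is chosen suitably. To our knowledge, this inequality and the resulting critical exponents for recovery are new. The closest analytic results are the two-variable power mean bounds of [14], [15], discussed in Remark 1.

Section II collects three preliminary lemmas. Section III proves the two theorems, and Section IV concludes. The convexity lemma behind Theorem 1 is proved in the Appendix.

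*Notations:* $A^H$ and $A^\dagger$ are the conjugate transpose and the pseudoinverse of $A$, and $s_1(A)\ge s_2(A)\ge\cdots$ are its singular values. The Schatten norm $\|A\|_{S_p}$ is the $\ell_p$ norm of the singular values, so $\|A\|_{S_2}=\|A\|_F$. We always write $q$ for the exponent with $1/p+1/q=1$. The norms $S_p$ and $S_q$ are dual under $\operatorname{Re}\operatorname{tr}(A^HB)$. The submatrices formed by the blocks indexed by $\Lambda$ are $\Phi[\Lambda]$ and $X[\Lambda]$. A standard Gaussian vector $g\in\mathbb F^n$ has $\beta n$ independent $N(0,1)$ real coordinates. Finally,

$$q_*=\frac{2\beta+1}{\beta+1}$$

is the exponent conjugate to $2+1/\beta$. It equals $3/2$ over $\mathbb R$ and $5/3$ over $\mathbb C$.

## II. SOME USEFUL LEMMAS

The first lemma is Horn's inequality [16, Theorem 3.3.14].

*Lemma 1:* Let $A\in\mathbb F^{d\times n}$ and $D\in\mathbb F^{n\times n}$, where $n\le d$. For $1\le q<\infty$,

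$$\|AD\|_{S_q}^q\le\sum_{k=1}^n s_k(A)^q s_k(D)^q .$$

Suppose that $|\Lambda|=K$ and $\Phi[\Lambda]$ has full column rank. For $i\in\Lambda$ and $j\notin\Lambda$, let $T_{ij}\in\mathbb F^{d\times d}$ be the block of $\Phi[\Lambda]^\dagger\Phi[j]$ indexed by $i$. Define

$$\eta_{p,P}(\Lambda)=\max_{j\notin\Lambda}\ \max_{\substack{W\in\mathbb F^{d\times P}\\ \|W\|_{S_q}=1}}\ \sum_{i\in\Lambda}\|T_{ij}W\|_{S_q}. \tag{4}$$

For $P=1$ this is independent of $p$ and equals

$$\eta(\Lambda)=\max_{j\notin\Lambda}\ \max_{\|w\|_2=1}\ \sum_{i\in\Lambda}\|T_{ij}w\|_2. \tag{5}$$

The quantity (5) occurs in the analysis of the group Lasso [17] and of group orthogonal matching pursuit [18]. The next lemma adapts Tropp's argument [6]. For the passage to smaller supports, compare [19].

*Lemma 2:* BMMV$_p$ reconstructs every block $K$-joint sparse $X\in\mathbb F^{N\times P}$ if and only if, for every $\Lambda$ with $|\Lambda|=K$, the matrix $\Phi[\Lambda]$ has full column rank and $\eta_{p,P}(\Lambda)<1$.

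*Proof:* The rank condition is necessary, since otherwise some nonzero block $K$-joint sparse $X$ gives $Y=0$. Assume it from now on.

For $R=\Phi[\Lambda]U$, put $Z_i=\Phi[i]^HR$ for $i\in\Lambda$. The map $U\mapsto(Z_i)_{i\in\Lambda}$ is bijective, and

$$\Phi[j]^HR=(\Phi[\Lambda]^\dagger\Phi[j])^H\Phi[\Lambda]^HR=\sum_{i\in\Lambda}T_{ij}^HZ_i .$$

Maximize $\operatorname{Re}\sum_i\operatorname{tr}(W^HT_{ij}^HZ_i)$ over $\|W\|_{S_q}\le1$ and $\max_i\|Z_i\|_{S_p}\le1$ in the two possible orders. By duality,

$$\eta_{p,P}(\Lambda)=\max_{R=\Phi[\Lambda]U\ne0}\ \frac{\max_{j\notin\Lambda}\|\Phi[j]^HR\|_{S_p}}{\max_{i\in\Lambda}\|\Phi[i]^HR\|_{S_p}}. \tag{6}$$

If $\eta_{p,P}(\Lambda)\ge1$, then for some nonzero $X$ supported in $\Lambda$ the first iteration can select an index outside $\Lambda$. This $X$ is not reconstructed.

Conversely, suppose that all the quantities (6) are below one. Let $\Gamma=\operatorname{supp}(X)$ with $|\Gamma|\le K$, and assume $\Lambda_{k-1}\subsetneq\Gamma$. The columns of $R^{k-1}$ lie in the range of $\Phi[\Gamma]$, and $R^{k-1}\ne0$ by the rank condition. Given $j\notin\Gamma$, choose $\Lambda\supseteq\Gamma$ with $|\Lambda|=K$ and $j\notin\Lambda$. By (6), some index has a strictly larger score than $j$. The indices in $\Lambda_{k-1}$ have score zero, so $\lambda^k\in\Gamma\setminus\Lambda_{k-1}$. By induction $\Lambda_{|\Gamma|}=\Gamma$, and the least squares step returns $X$. □

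For small $K$ we use a special case of the rank reduction of Barvinok [20] and Pataki [21], and include its proof.

*Lemma 3:* Let $K\le\beta+1$, $T_1,\dots,T_K\in\mathbb F^{d\times d}$ and $V\in\mathbb F^{d\times n}$. There is $w\in\mathbb F^d$ with $\|w\|_2\le\|V\|_F$ and $\|T_iw\|_2=\|T_iV\|_F$ for all $i$.

*Proof:* Suppose $n\ge2$, and let $V_0$ consist of two columns of $V$. The Hermitian $2\times2$ matrices over $\mathbb F$ form a real space of dimension $\beta+2>K$. Hence some Hermitian $B\ne0$ satisfies $\operatorname{tr}(T_iV_0BV_0^HT_i^H)=0$ for all $i$.

Choose its sign so that $\operatorname{tr}(V_0BV_0^H)\le0$. If $B$ is then positive semidefinite, this trace is zero, and we replace $B$ by $-B$. After positive scaling, the least eigenvalue of $B$ is $-1$, so $I+B=vv^H$ for some $v\in\mathbb F^2$.

Replacing $V_0$ by the single column $V_0v$ preserves every $\|T_iV\|_F$ and does not increase $\|V\|_F$. Repeat until one column remains. □

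## III. MAIN RESULTS

We first prove that $p\ge p_K$ is sufficient, and then construct counterexamples for $p<p_K$.

For $a,y\in[0,\infty)^n$ and a standard Gaussian $g\in\mathbb F^n$, define

$$\ell(a)=\mathbb E\Big(\sum_{k=1}^n a_k^2|g_k|^2\Big)^{1/2},\qquad f(y)=\ell\big(y_1^{1/q},\dots,y_n^{1/q}\big)^q. \tag{7}$$

In the real case, $\ell(a)$ is proportional to the mean width of the ellipsoid with semi-axes $a_1,\dots,a_n$. The function $f$ is continuous, symmetric, homogeneous of degree one and positive away from the origin. The exponent $q_*$ enters through the following lemma, which is proved in the Appendix.

*Lemma 4:* Let $1\le q\le q_*$. For every $n$, the function $f$ is convex on $[0,\infty)^n$ and differentiable on $(0,\infty)^n$.

Lemma 4 lets us replace a matrix by a random vector without loss.

*Lemma 5:* Let $1\le q\le q_*$, and let $W\in\mathbb F^{d\times P}$ have rank $n\ge1$. There is $V\in\mathbb F^{d\times n}$ such that

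$$\mathbb E\|Vg\|_2=\|W\|_{S_q},\qquad \mathbb E\|TVg\|_2\ge\|TW\|_{S_q}\quad\text{for all }T\in\mathbb F^{d\times d}. \tag{8}$$

*Proof:* Normalize $\|W\|_{S_q}=1$, and take a compact singular value decomposition $W=U\Sigma Q^H$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. We factor $\Sigma$ by the usual variational argument for Lozanovskii's factorization [22].

Since $\sum_k\sigma_k^q=1$, the function

$$y\longmapsto\sum_{k=1}^n\sigma_k^q\log y_k-\log f(y)$$

is invariant under positive scaling. On the probability simplex it tends to $-\infty$ at the boundary. It therefore has a maximizer $y\in(0,\infty)^n$, which we scale so that $f(y)=1$. Stationarity gives

$$\gamma_k:=\partial_kf(y)=\sigma_k^q/y_k>0 .$$

In particular $\sum_k\gamma_ky_k=f(y)$. By Lemma 4, $f$ lies above its tangent plane at $y$, that is,

$$\sum_{k=1}^n\gamma_kz_k\le f(z)\qquad\text{for all }z\in[0,\infty)^n. \tag{9}$$

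Because $f$ is symmetric, (9) also holds for the decreasing rearrangement $\gamma^\downarrow$ of $\gamma$.

Set $V=U\operatorname{diag}(y_k^{1/q})$ and $D=\operatorname{diag}(\gamma_k^{1/q})$. Then $VD=U\Sigma$ and $\mathbb E\|Vg\|_2=f(y)^{1/q}=1$. Given $T$, write $a_k=s_k(TV)$. We obtain

$$\|TW\|_{S_q}^q=\|TVD\|_{S_q}^q\overset{(a)}{\le}\sum_{k=1}^n\gamma_k^\downarrow a_k^q\overset{(b)}{\le}\ell(a)^q\overset{(c)}{=}\big(\mathbb E\|TVg\|_2\big)^q,$$

where (a) is Lemma 1, (b) is (9), and (c) uses the unitary invariance of $g$. □

*Corollary 1:* Let $p\ge p_K$. For all $T_1,\dots,T_K\in\mathbb F^{d\times d}$ and $W\in\mathbb F^{d\times P}$,

$$\sum_{i=1}^K\|T_iW\|_{S_q}\le\|W\|_{S_q}\ \max_{\|w\|_2=1}\sum_{i=1}^K\|T_iw\|_2. \tag{10}$$

*Proof:* Denote the maximum by $\kappa$, and assume $\|W\|_{S_q}=1$.

If $K\ge\beta+2$, then $q\le q_*$, and Lemma 5 gives

$$\sum_i\|T_iW\|_{S_q}\le\mathbb E\sum_i\|T_iVg\|_2\le\kappa\,\mathbb E\|Vg\|_2=\kappa .$$

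If $2\le K\le\beta+1$, then $q\le2$. Write $W=U\Sigma Q^H$ as above and put $V=U\Sigma^{q/2}$, so that $\|V\|_F=1$. Lemma 1 and Hölder's inequality give

$$\|T_iW\|_{S_q}^q\le\sum_ks_k(T_iV)^q\,\sigma_k^{q(1-q/2)}\le\|T_iV\|_F^q .$$

With $w$ from Lemma 3, it follows that $\sum_i\|T_iW\|_{S_q}\le\sum_i\|T_iw\|_2\le\kappa$.

If $K=1$, then (10) is the standard bound $\|T_1W\|_{S_q}\le\|T_1\|_{S_\infty}\|W\|_{S_q}$. □

*Remark 1:* Take $\mathbb F=\mathbb R$, $n=2$ and $q=3/2$. Convexity and symmetry give $f(y_1,y_2)\ge f(\bar y,\bar y)$, where $\bar y=(y_1+y_2)/2$. This says that an ellipse with semi-axes $a_1,a_2$ has perimeter at least

$$2\pi\Big(\frac{a_1^{3/2}+a_2^{3/2}}2\Big)^{2/3}.$$

This expression is Muir's approximation. Barnard, Pearce and Richards [14] proved Vuorinen's conjecture that it is a lower bound, and [15] treats more general two-variable hypergeometric means. The perimeter bound is the tangent plane inequality (9) at the symmetric point in dimension two. Lemma 5 needs that inequality at every interior point and in every dimension.

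We can now state the main theorem.

*Theorem 1:* Let $d,P\ge1$ and $p_K\le p\le\infty$. For every $\Phi$ in model (1), the following statements are equivalent.

1. BOMP reconstructs every block $K$-sparse vector in $\mathbb F^N$.
2. BMMV$_p$ reconstructs every block $K$-joint sparse matrix in $\mathbb F^{N\times P}$.
3. For every $\Lambda$ with $|\Lambda|=K$, the matrix $\Phi[\Lambda]$ has full column rank and $\eta(\Lambda)<1$.

Moreover, $\eta_{p,P}(\Lambda)=\eta(\Lambda)$ whenever $|\Lambda|=K$ and $\Phi[\Lambda]$ has full column rank.

*Proof:* Corollary 1 gives $\eta_{p,P}(\Lambda)\le\eta(\Lambda)$. Taking $W=[w,0,\dots,0]$ in (4) gives the reverse inequality. Now apply Lemma 2, once with one column and once with $P$ columns. □

By (6), the last assertion means that on each support the worst ratio of an incorrect score to the best correct score does not depend on $P$.

*Remark 2:* The choice $p=4$ is admissible for both fields and all $K$. It needs no singular value decomposition, since $\|A\|_{S_4}^4=\|AA^H\|_F^2$. There is also a reason not to take $p$ larger than necessary. Suppose that $X$ has support $\Lambda$, that $X[\Lambda]$ has orthonormal rows, and that $\Phi[\Lambda]$ has orthonormal columns. In the first iteration, the score of $j\notin\Lambda$ divided by a correct score is then $d^{-1/p}\|\Phi[j]^H\Phi[\Lambda]\|_{S_p}$, which is nondecreasing in $p$.

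Next we show that $p_K$ cannot be lowered. There is nothing to prove for $K=1$.

*Theorem 2:* Let $K,d,P\ge2$, $1\le p<p_K$ and $\zeta>0$. There is $\Phi\in\mathbb F^{d(K+1)\times d(K+1)}$ with

$$\delta_{K+1}<\frac1{\sqrt{K+1}}+\zeta$$

such that BOMP reconstructs every block $K$-sparse vector, but BMMV$_p$ fails on some $X\in\mathbb F^{d(K+1)\times P}$ with exactly $K$ nonzero blocks. The failure occurs for every way of breaking ties.

The construction rests on the following lemma, which also shows that the range of exponents in Corollary 1 is optimal.

*Lemma 6:* Let $K,d,P\ge2$ and $1\le p<p_K$. There are $T_1,\dots,T_K\in\mathbb F^{d\times d}$, each arbitrarily close to $I_d/K$, and $W\in\mathbb F^{d\times P}$ with $\|W\|_{S_q}=1$, such that

$$\max_{\|w\|_2=1}\sum_{i=1}^K\|T_iw\|_2<1<\sum_{i=1}^K\|T_iW\|_{S_q}. \tag{11}$$

*Proof:* For $u\in\mathbb R^{\beta+1}$ put

$$B(u)=\begin{bmatrix}u_1&u_2-\mathrm iu_3\\u_2+\mathrm iu_3&-u_1\end{bmatrix},$$

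omitting the third coordinate in the real case. The eigenvalues of $B(u)$ are $\pm\|u\|_2$. For a unit vector $v\in\mathbb F^2$ we have $v^HB(u)v=\langle u,\nu\rangle$, where

$$\nu=\big(|v_1|^2-|v_2|^2,\ 2\operatorname{Re}(\bar v_1v_2),\ 2\operatorname{Im}(\bar v_1v_2)\big)$$

is a unit vector of $\mathbb R^{\beta+1}$, with the same omission.

Let $m=\min\{K,\beta+2\}$. Choose unit vectors $u^1,\dots,u^m$ forming a regular simplex centered at the origin, and set $u^i=0$ for $m<i\le K$. Put $\tau=1/(\beta+1)$ if $m=\beta+2$, and $\tau=0$ otherwise. In the first case $\sum_iu^i(u^i)^T=\tau mI$. Thus in both cases the numbers $h_i=v^HB(u^i)v$ satisfy

$$|h_i|\le1,\qquad\sum_ih_i=0,\qquad\sum_ih_i^2\ge\tau m. \tag{12}$$

By (3), the hypothesis $p<p_K$ is equivalent to $q>2-\tau$.

For $0<\varepsilon<1$, define the block diagonal matrices

$$A_i=\operatorname{diag}\big((I_2+\varepsilon B(u^i))^{1/2},\ \sqrt{1-\varepsilon}\,I_{d-2}\big).$$

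Write a unit vector $w\in\mathbb F^d$ as $(tv,w')$, where $0\le t\le1$ and $v\in\mathbb F^2$ is a unit vector. Then

$$\|A_iw\|_2^2=t^2(1+\varepsilon h_i)+(1-t^2)(1-\varepsilon)\le1+\varepsilon h_i .$$

Taylor's formula and (12) give

$$\max_{\|w\|_2=1}\sum_i\|A_iw\|_2\le K-\frac{\tau m}8\varepsilon^2+O(\varepsilon^3). \tag{13}$$

Let $W$ have $2^{-1/q}I_2$ in its upper left corner and zeros elsewhere. For $i>m$ we have $\|A_iW\|_{S_q}=1$. For $i\le m$, this norm is the power mean of order $q$ of $\sqrt{1+\varepsilon}$ and $\sqrt{1-\varepsilon}$. Fix a finite $s$ with $2-\tau<s\le q$. Power means increase with their order, so

$$\begin{aligned}\sum_i\|A_iW\|_{S_q}&\ge K-m+m\Big(\frac{(1+\varepsilon)^{s/2}+(1-\varepsilon)^{s/2}}2\Big)^{1/s}\\&=K-\frac{(2-s)m}8\varepsilon^2+O(\varepsilon^4).\end{aligned} \tag{14}$$

Since $2-s<\tau$, the left side of (14) exceeds the left side of (13) for all small $\varepsilon$. Choose $\alpha$ strictly between them and set $T_i=A_i/\alpha$. Then (11) holds. As $\varepsilon\to0$, we have $A_i\to I_d$ and $\alpha\to K$. □

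*Proof of Theorem 2:* Stack the matrices of Lemma 6 into $T\in\mathbb F^{dK\times d}$, and set

$$\Phi=\begin{bmatrix}\sqrt{\frac K{K+1}}\,I_{dK}&\sqrt{\frac K{K+1}}\,T\\0&I_d\end{bmatrix}.$$

This matrix is invertible. As $T_i\to I_d/K$, its Gram matrix tends to

$$\Psi=\frac1{K+1}\begin{bmatrix}KI_{dK}&F\\F^T&(K+2)I_d\end{bmatrix},\qquad F=(I_d,\dots,I_d)^T,$$

which is the extremal matrix of [4], [10]. The eigenvalues of $\Psi$ are $K/(K+1)$ and $1\pm1/\sqrt{K+1}$. Hence $\delta_{K+1}\to1/\sqrt{K+1}$.

We check that $\eta(\Lambda)<1$ for every $\Lambda$ of size $K$. If $\Lambda=\{1,\dots,K\}$, then $\Phi[\Lambda]^\dagger\Phi[K+1]=T$, and the claim is the first inequality in (11).

Otherwise $\Lambda$ omits some $j\le K$. For the limiting Gram matrix $\Psi$, the matrix $\Phi[\Lambda]^\dagger\Phi[j]$ has $K-1$ blocks $tI_d$ and one block $t'I_d$, where the normal equations are

$$Kt+t'=0,\qquad(K-1)t+(K+2)t'=1.$$

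Thus $t=-1/(K^2+K+1)$ and $t'=K/(K^2+K+1)$. By continuity,

$$\eta(\Lambda)\longrightarrow\frac{2K-1}{K^2+K+1}<1.$$

For $T_i$ close enough to $I_d/K$, Lemma 2 therefore shows that BOMP reconstructs every block $K$-sparse vector.

On the other hand, (11) gives $\eta_{p,P}(\{1,\dots,K\})>1$. By (6), some $X$ supported in $\{1,\dots,K\}$ satisfies

$$\|\Phi[K+1]^H\Phi X\|_{S_p}>\max_{i\le K}\|\Phi[i]^H\Phi X\|_{S_p}.$$

A small perturbation preserves this strict inequality and makes all $K$ blocks nonzero. BMMV$_p$ must then select $K+1$ first, so it cannot return $X$ in $K$ iterations. □

*Remark 3:* The original choice $p=2$ falls under Theorem 2 when $K\ge\beta+2$. Underdetermined counterexamples are obtained from $\operatorname{diag}(\Phi,\Phi')$, where $\Phi'$ is any wide matrix for which BOMP reconstructs all block $K$-sparse vectors. Residuals and scores split between the two summands, so BOMP still succeeds, while BMMV$_p$ still fails on $X$ padded with zeros.

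## IV. CONCLUSION

We have determined the Schatten norms for which BMMV inherits uniform recovery from BOMP for every sensing matrix. For $d,P\ge2$, they are exactly those with $p\ge p_K$. This means $p\ge3$ for real data with $K\ge3$, and $p\ge5/2$ for complex data with $K\ge4$. In this range, one condition that does not involve $P$ is necessary and sufficient for uniform recovery. The results concern noiseless, worst-case recovery with one iteration per nonzero block. They do not address average-case performance or recovery with additional iterations.

## APPENDIX

## PROOF OF LEMMA 4

We reduce convexity to an inequality for each pair of coordinates, prove a one-variable version of that inequality, and then average.

*Proof:* For $n=1$ the function $f$ is linear, so let $n\ge2$.

*Step 1: Reduction to pairs.* Fix $y\in(0,\infty)^n$. Put $b_k=y_k^{2/q}$, $G_k=b_k|g_k|^2$ and $G=\sum_kG_k$, and define

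$$e=\mathbb E\,G^{1/2},\qquad r_k=\mathbb E\,G_kG^{-1/2},\qquad c_{kl}=\mathbb E\,G_kG_lG^{-3/2}.$$

Then $\sum_kr_k=e$ and $\sum_lc_{kl}=r_k$. For $h\in\mathbb R^n$ and small $|t|$, let $y(t)_k=y_k(1+th_k)$. We have $f(y(t))=e(t)^q$, where

$$e(t)=\mathbb E\Big(\sum_kG_k(1+th_k)^{2/q}\Big)^{1/2}.$$

Since $G_k\le G$, the first and second derivatives of the integrand, in $t$ or in $y$, are locally bounded by a constant times $\|g\|_2$. Hence $f$ is twice continuously differentiable on the open orthant, and

$$e'(0)=\frac1q\sum_kr_kh_k,\qquad e''(0)=\frac1{q^2}\Big((2-q)\sum_kr_kh_k^2-\sum_{k,l}c_{kl}h_kh_l\Big).$$

The two sum rules give

$$\sum_kr_kh_k^2-\sum_{k,l}c_{kl}h_kh_l=\sum_{k<l}c_{kl}(h_k-h_l)^2,$$

$$e\sum_kr_kh_k^2-\Big(\sum_kr_kh_k\Big)^2=\sum_{k<l}r_kr_l(h_k-h_l)^2 .$$

Writing $2-q=1-(q-1)$, we obtain

$$\frac{d^2}{dt^2}f(y(t))\Big|_{t=0}=\frac{e^{q-2}}q\sum_{k<l}\big(e\,c_{kl}-(q-1)r_kr_l\big)(h_k-h_l)^2. \tag{15}$$

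Now $q-1\le\beta/(\beta+1)$. By symmetry and continuity, the lemma follows once we show that for every $y\in(0,\infty)^n$,

$$e\,c_{12}\ge\frac\beta{\beta+1}\,r_1r_2. \tag{16}$$

*Step 2: A one-variable inequality.* Let $\xi$ have density proportional to $(1-\xi^2)^{\beta/2-1}$ on $(-1,1)$. Fix $x\in(-1,1)$, put $\omega=1+x\xi$, and define

$$J=\mathbb E\,\omega^{1/2},\qquad J_\pm=\mathbb E\,(1\pm\xi)\omega^{-1/2},\qquad\mu_k=\mathbb E\,(1-\xi^2)^k\omega^{-k-1/2}\quad(k=0,1,2).$$

We claim that

$$J_--J_+=\frac{x\mu_1}\beta,\qquad J\mu_1\ge\frac\beta{\beta+1}J_+J_-. \tag{17}$$

For $k\ge0$ and $\varphi$ smooth on $[-1,1]$, integration by parts gives

$$\mathbb E\,(1-\xi^2)^{k+1}\varphi'(\xi)=(\beta+2k)\,\mathbb E\,\xi(1-\xi^2)^k\varphi(\xi). \tag{18}$$

With $k=0$ and $\varphi=\omega^{-1/2}$, this yields $\mathbb E\,\xi\omega^{-1/2}=-x\mu_1/(2\beta)$. Therefore

$$J_\pm=\mu_0\mp\frac{x\mu_1}{2\beta},\qquad J=\mu_0-\frac{x^2\mu_1}{2\beta}, \tag{19}$$

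which proves the identity in (17).

Let $\chi=\mathbb E\,\xi(1-\xi^2)\omega^{-3/2}$, and note that $\mathbb E\,(1-\xi^2)\omega^{-1/2}=\mu_1+x\chi$. Apply (18) first with $k=1$, $\varphi=\omega^{-3/2}$, and then with $k=0$, $\varphi=\xi\omega^{-1/2}$. We get

$$(\beta+2)\chi=-\tfrac32x\mu_2,\qquad\mu_1+\tfrac12x\chi=\beta(\mu_0-\mu_1-x\chi).$$

Eliminating $\chi$ gives

$$(\beta+1)\mu_1-\beta\mu_0=\frac{3(2\beta+1)}{4(\beta+2)}\,x^2\mu_2. \tag{20}$$

From (19) and (20),

$$\begin{aligned}(\beta+1)J\mu_1-\beta J_+J_-&=\mu_0\big((\beta+1)\mu_1-\beta\mu_0\big)-\frac{2\beta+1}{4\beta}x^2\mu_1^2\\&=\frac{(2\beta+1)x^2}{4\beta}\Big(\frac{3\beta}{\beta+2}\,\mu_0\mu_2-\mu_1^2\Big).\end{aligned}$$

This is nonnegative, because $3\beta\ge\beta+2$ and the Cauchy–Schwarz inequality gives $\mu_1^2\le\mu_0\mu_2$. Thus (17) holds.

*Step 3: Averaging.* Put

$$\rho=\frac{|g_1|^2+|g_2|^2}2,\qquad\xi=\frac{|g_1|^2-|g_2|^2}{|g_1|^2+|g_2|^2}.$$

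The variables $|g_k|^2$ are independent and chi-square with $\beta$ degrees of freedom. Hence $\xi$ has the density used in Step 2 and is independent of $(\rho,g_3,\dots,g_n)$. Moreover,

$$G_1=b_1\rho(1+\xi),\qquad G_2=b_2\rho(1-\xi),\qquad G=\bar G\,(1+x\xi),$$

where $\bar G=(b_1+b_2)\rho+\sum_{k\ge3}G_k$ and $x=(b_1-b_2)\rho/\bar G\in(-1,1)$.

Condition on $(\rho,g_3,\dots,g_n)$. The conditional expectations corresponding to $e,r_1,r_2,c_{12}$ are

$$\tilde e=\bar G^{1/2}J,\quad\tilde r_1=b_1\rho\,\bar G^{-1/2}J_+,\quad\tilde r_2=b_2\rho\,\bar G^{-1/2}J_-,\quad\tilde c=b_1b_2\rho^2\bar G^{-3/2}\mu_1 .$$

They are positive almost surely, and (17) becomes

$$\tilde r_2=\frac{b_2}{b_1}\tilde r_1+\frac{b_1-b_2}{\beta b_1}\tilde c,\qquad\tilde e\,\tilde c\ge\frac\beta{\beta+1}\tilde r_1\tilde r_2. \tag{21}$$

The coefficients in the first relation are not random, so the same relation holds for $r_1,r_2,c_{12}$. Consequently,

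$$\begin{aligned}\frac{\beta+1}\beta\,e&\overset{(a)}{\ge}\mathbb E\,\frac{\tilde r_1\tilde r_2}{\tilde c}\overset{(b)}{=}\frac{b_2}{b_1}\,\mathbb E\,\frac{\tilde r_1^2}{\tilde c}+\frac{b_1-b_2}{\beta b_1}\,r_1\\&\overset{(c)}{\ge}\frac{b_2}{b_1}\,\frac{r_1^2}{c_{12}}+\frac{b_1-b_2}{\beta b_1}\,r_1\overset{(d)}{=}\frac{r_1r_2}{c_{12}},\end{aligned}$$

where (a) and (b) use (21), (c) is the Cauchy–Schwarz inequality, and (d) uses the averaged linear relation. This proves (16). □
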